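\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress,sort]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\toinp}{\xrightarrow{\mathrm{P}}}
\newcommand{\sqi}{\sharp_{\square}^{i}}
\newcommand{\sqj}{\sharp_{\square}^{j}}
\newcommand{\gmax}{\gamma_{\max}}

\title{A Counting Perspective on the Curvature of Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) for Boolean satisfiability operate on the bipartite graph of literals and clauses, and Skenderi has related their difficulties to the curvature of this graph. The main theorem of that work bounds the Balanced Forman Curvature of an edge from above and shows that, for random $k$-SAT, it tends to $2/k-2$ in probability as the number of variables and the clause density $\alpha$ grow. In this paper, we give a simpler proof. Counting 4-cycles shows that the curvature of any edge exceeds $2/k-2$ by an amount between $0$ and $2k/d$, where $d$ is the degree of its literal. The average of $2k/d$ over the edges is at most $4/\alpha$, and Markov's inequality gives the theorem. The argument needs no randomness in the formula, holds at every finite size, and is uniform in $k$. The constant $4$ is best possible.
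\end{abstract}

\section{Introduction}
\label{sec:intro}

The Boolean Satisfiability Problem (SAT) asks whether some assignment of truth values makes a given formula true. It is NP-complete \citep{cook}, and its random instances are a standard test for algorithms. Among these algorithms are Graph Neural Networks (GNNs), which learn to pass messages between the literals and the clauses of a formula \citep{selsam}.

One obstacle to message passing is oversquashing, the loss of information when many messages are forced into one vector of fixed size \citep{alon}. \citet{topping} introduced the Balanced Forman Curvature (BFC) to locate the edges at which this happens. \citet{skenderi} then studied the BFC of random $k$-SAT formulas with $N$ variables and $\alpha N$ clauses. The main result of that paper, its Theorem~3.1, gives an upper bound on the BFC of an edge and states that the BFC converges in probability to $2/k-2$ when $k$ is fixed and $N,\alpha\to\infty$.

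The only earlier proof known to us is the original one \citep[Appendix A.2]{skenderi}. It computes the mean of the inverse literal degree by integrating a Poisson series term by term, and controls the variance with a Chernoff bound. It then finds the probability that two random clauses overlap, lets $N\to\infty$ to show that the 4-cycles contribute little, and traps the curvature between two convergent bounds. This raises a natural question: which properties of a random formula does the limit depend on?

In this work, we show that it depends only on the width and the density of the clauses. The 4-cycle term of the BFC is divided by a factor $\gmax$, which the original proof bounds from below by $1$. We keep this factor. A 4-cycle through the edge from a literal $i$ to a clause $j$ must use one of the other $k-1$ literals of $j$, so there are at most $(k-1)\gmax$ such cycles, and $\gmax$ cancels. The entire error is then at most $2k/d_i$, where $d_i$ is the degree of $i$. When we sum over the edges, the literal $i$ is counted $d_i$ times, and $d_i$ cancels too. These two cancellations replace the series, the variance and tail estimates, the overlap probability, and the limit in $N$.

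Both ingredients have precedents. The count of 4-cycles is a weak form of an observation of \citet{topping}, who, in proving their Theorem~2, use $\gmax$ to bound from below the size of a matching between the neighborhoods of the endpoints of an edge. Summing inverse degrees over edges is folklore. Our contribution is to show that together they prove Skenderi's theorem, for all formulas and with a sharp rate. We prove both directly, and the only outside fact used for the theorem is Markov's inequality.

\section{Background}
\label{sec:background}

This section recalls the two objects that appear in the theorem.

\subsection{Random $k$-SAT}
A literal is one of $N$ Boolean variables or its negation. A $k$-CNF formula is a conjunction of $M\ge1$ clauses, each a disjunction of $k\ge1$ distinct literals. Its clause density is $\alpha=M/N$. In the random model of \citet{skenderi}, the clauses are independent, uniformly chosen $k$-subsets of the $2N$ literals. Another common model also requires the variables in a clause to be distinct. Our theorem covers both.

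\subsection{Ricci Curvature of Graphs}
Discrete Ricci curvature measures how well the neighborhoods of two adjacent nodes are connected to each other. \citet{ollivier} defines it through optimal transport, and \citet{bhattacharya} determined the limiting behavior of that version on random bipartite graphs. \citet{forman} gives a combinatorial definition, of which the BFC is a variant built from degrees, triangles and 4-cycles. Bipartite graphs have no triangles, so the BFC takes the following form (see Appendix~\ref{app:bfc}). We write $S_1(v)$ for the set of neighbors of $v$ and $d_v$ for its size.

\begin{definition}[BFC on bipartite graphs \citep{topping}]
\label{def:bfc}
Let $i\sim j$ be an edge of a simple bipartite graph. A \emph{4-cycle at $i\sim j$} is a pair $(n,w)$ of adjacent nodes with $n\in S_1(i)\setminus\{j\}$ and $w\in S_1(j)\setminus\{i\}$. Let $\sqi$ be the set of first entries of these pairs, $\sqj$ the set of second entries, and $\gmax$ the largest number of pairs in which a single node appears. Put
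\[
T(i,j):=\frac{|\sqi|+|\sqj|}{\gmax},
\]
with $T(i,j):=0$ if there is no 4-cycle at $i\sim j$. The BFC is $\kappa(i,j):=0$ if $\min\{d_i,d_j\}=1$, and otherwise
\begin{equation}
\label{eq:bfc}
\kappa(i,j):=\frac{2}{d_i}+\frac{2}{d_j}-2+\frac{T(i,j)}{\max\{d_i,d_j\}}.
\end{equation}
\end{definition}

\section{Curvature of $k$-SAT Formulas and Its Relationship with Density}
\label{sec:curv}

\paragraph{Setting and Notation.}
The Literal-Clause Graph (LCG) of a $k$-CNF formula has one node for each of the $2N$ literals and one for each of the $M$ clauses, and joins each clause to its literals. It has $kM$ edges. In an edge $i\sim j$, the node $i$ is always the literal and $j$ the clause, so $d_j=k$. The average degree of a literal is $\lambda:=kM/(2N)=\alpha k/2$. We denote convergence in probability by $\toinp$, and the deviation from the claimed limit by
\[
\Delta(i,j):=\kappa(i,j)-\Big(\frac{2}{k}-2\Big).
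\]

\paragraph{Data Model.}
Fix a formula and let $P(h)$ be the fraction of literals of degree $h$. These literals carry $2NhP(h)$ of the $2N\lambda$ edges, so a uniformly chosen edge $i\sim j$ satisfies
\begin{equation}
\label{eq:bias}
\mathbb{P}(d_i=h)=\frac{hP(h)}{\lambda},\qquad h\ge1.
\end{equation}
Taking expectations, the same holds for a uniform edge of a random formula with given $N$, $M$ and $k$, where $P(h)$ is now the expected fraction. In the random model above, $P$ is binomial. \citet{skenderi} states the theorem under Equation~\ref{eq:bias} with $P$ replaced by its limit, the Poisson distribution of mean $\lambda$. We will use only that $P$ is a probability distribution, so all these cases are treated at once.

\paragraph{Characterizing curvature in the dense regime.}
We begin with a deterministic estimate for a single edge. All three statements below are proved in Appendix~\ref{app:proofs}.

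\begin{lemma}
\label{lem:edge}
Every edge $i\sim j$ in the LCG of a $k$-CNF formula satisfies $0\le\Delta(i,j)\le 2k/d_i$.
\end{lemma}

Thus an edge is close to the limit as soon as its literal occurs in many more than $k$ clauses, however those clauses overlap. Averaging the lemma gives the main result.

\begin{theorem}
\label{thm:main}
In the LCG of a fixed or random $k$-CNF formula of density $\alpha$, every edge satisfies
\begin{equation}
\label{eq:upper}
\kappa(i,j)\le\bar\kappa(i,j):=\frac{2}{d_i}+\frac{2}{d_j}-2+\frac{|\sqi|+|\sqj|}{d_i}.
\end{equation}
If $i\sim j$ is a random edge obeying Equation~\ref{eq:bias} for some probability distribution $P$, then for every $\varepsilon>0$,
\begin{equation}
\label{eq:rate}
\mathbb{E}\,|\Delta(i,j)|\le\frac{4}{\alpha}
\qquad\text{and}\qquad
\mathbb{P}\big(|\Delta(i,j)|\ge\varepsilon\big)\le\frac{4}{\alpha\varepsilon}.
\end{equation}
In particular, $\kappa(i,j)\toinp\frac{2}{k}-2$ when $k$ is fixed, $M=\alpha N$, and $N,\alpha\to\infty$.
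\end{theorem}

The first and last assertions together are Theorem~3.1 of \citet{skenderi}. The bounds in Equation~\ref{eq:rate} involve neither $N$ nor $k$. Hence the relative growth of $N$ and $\alpha$ is irrelevant, and $\Delta(i,j)\toinp0$ even if $k$ varies with them. The next result, which is not needed for the theorem, shows that the bound on the mean cannot be improved over all formulas.

\begin{proposition}
\label{prop:sharp}
For each $k\ge3$, there are $k$-CNF formulas of arbitrarily large density $\alpha$ in which every edge has $\Delta(i,j)=4/\alpha$.
\end{proposition}

\paragraph{Message-Passing Bottlenecks.}
The oversquashing theorem of \citet[Theorem 4]{topping} concerns edges with $\kappa(i,j)\le-2+\delta$. For $\delta>2/k$, Theorem~\ref{thm:main} shows that almost all edges of a sufficiently dense formula meet this condition. However, their theorem also assumes $\delta<\max\{d_i,d_j\}^{-1/2}$. Since Lemma~\ref{lem:edge} forces $\delta\ge2/k$, the two conditions together require $d_i<k^2/4$. This holds for at most $2N\cdot k^2/4$ edges, a fraction $k/(2\alpha)$ of the total. At fixed $k$, then, the curvature limit does not make that theorem applicable to a typical edge, although oversquashing may still occur. \citet{tori} found experimentally that the same hypotheses are seldom met on common graph benchmarks.

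\section{Conclusions}
\label{sec:conclusion}

\paragraph{Takeaways and Future Work.}
The average BFC of every $k$-CNF formula lies between $2/k-2$ and $2/k-2+4/\alpha$. This includes dense formulas that are trivially satisfiable, such as those with only positive literals. Whatever the average BFC says about the difficulty of a formula, beyond its width and density, is therefore contained in the quantity $\alpha\,\mathbb{E}[\Delta(i,j)]\in[0,4]$. It would be interesting to test whether this quantity predicts the error of GNN-based solvers.

\paragraph{Closing Remarks.}
The limit $2/k-2$ was first obtained by showing that 4-cycles are rare in a random formula. The normalization of the BFC makes that step unnecessary, since it limits the contribution of the 4-cycles however many there are.

\appendix
\section{Appendix}
Appendix~\ref{app:bfc} matches Definition~\ref{def:bfc} with the notation of earlier work, and Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:upper} recovers a by-product of the original argument that is not part of the theorem.

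\subsection{Balanced Forman curvature of bipartite graphs}
\label{app:bfc}
The general BFC \citep[Definition 1]{topping} has two further terms, both proportional to the number of triangles at $i\sim j$, and it counts only 4-cycles without diagonals. In a bipartite graph these terms vanish and no 4-cycle has a diagonal. The nodes of a 4-cycle are distinct, so $w\ne i$, as in the bipartite formulas of \citet[Appendix A.2]{skenderi}. There, $\gmax$ is written with the rows of the adjacency matrix $A$, as the largest of the numbers $A_n\cdot A_j-1$ for $n\in\sqi$ and $A_w\cdot A_i-1$ for $w\in\sqj$. The former counts the common neighbors of $n$ and $j$ other than $i$, that is, the 4-cycles with first entry $n$. The latter likewise counts those with second entry $w$. This is the $\gmax$ of Definition~\ref{def:bfc}.

\subsection{Proofs}
\label{app:proofs}
Each statement is recalled before its proof.

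\paragraph{Lemma~\ref{lem:edge}}
Every edge $i\sim j$ in the LCG of a $k$-CNF formula satisfies $0\le\Delta(i,j)\le2k/d_i$.

\begin{proof}
If $\min\{d_i,k\}=1$, then $\Delta(i,j)=2-2/k$. This equals $0$ when $k=1$, and lies in $[0,2k]$ when $d_i=1$, as required.

Now let $d_i,k\ge2$, and suppose there are $Q\ge1$ 4-cycles at $i\sim j$. Each uses one of the $k-1$ literals of $j$ other than $i$, and each such literal is used at most $\gmax$ times. Each cycle supplies one node of $\sqi$ and one of $\sqj$. Therefore
\[
|\sqi|+|\sqj|\le 2Q\le 2(k-1)\gmax .
\]
So $0\le T(i,j)\le2(k-1)$, which also holds when there is no 4-cycle. By Equation~\ref{eq:bfc} with $d_j=k$,
\[
0\le\Delta(i,j)=\frac{2}{d_i}+\frac{T(i,j)}{\max\{d_i,k\}}\le\frac{2+2(k-1)}{d_i}=\frac{2k}{d_i}.\qedhere
\]
\end{proof}

\paragraph{Theorem~\ref{thm:main}}
Every edge satisfies $\kappa(i,j)\le\bar\kappa(i,j)$. A random edge obeying Equation~\ref{eq:bias} satisfies $\mathbb{E}|\Delta(i,j)|\le4/\alpha$ and $\mathbb{P}(|\Delta(i,j)|\ge\varepsilon)\le4/(\alpha\varepsilon)$ for all $\varepsilon>0$. In particular, $\kappa(i,j)\toinp\frac2k-2$ when $k$ is fixed and $N,\alpha\to\infty$.

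\begin{proof}
If $\min\{d_i,d_j\}=1$, then $\bar\kappa(i,j)\ge 2/d_i+2/d_j-2>0=\kappa(i,j)$. Otherwise, $\kappa(i,j)\le\bar\kappa(i,j)$ because $T(i,j)\le|\sqi|+|\sqj|$ and $\max\{d_i,d_j\}\ge d_i$, as in \citep{skenderi}.

By Lemma~\ref{lem:edge} and Equation~\ref{eq:bias},
\[
\mathbb{E}\,|\Delta(i,j)|\le\sum_{h\ge1}\frac{2k}{h}\cdot\frac{hP(h)}{\lambda}\le\frac{2k}{\lambda}=\frac{4}{\alpha}.
\]
Markov's inequality gives $\mathbb{P}(|\Delta(i,j)|\ge\varepsilon)\le4/(\alpha\varepsilon)$, which tends to $0$ as $\alpha\to\infty$.
\end{proof}

\paragraph{Proposition~\ref{prop:sharp}}
For each $k\ge3$, there are $k$-CNF formulas of arbitrarily large density $\alpha$ in which every edge has $\Delta(i,j)=4/\alpha$.

\begin{proof}
We use the classical construction of transversal designs from polynomials. Let $q\ge k$ be a power of $2$, and let $X$ be a $k$-element subset of the field $\mathbb{F}_q$. The literals are the elements of $X\times\mathbb{F}_q$, with $(x,y)$ and $(x,y+1)$ being negations of each other. For each polynomial $f(x)=cx^2+ax+b$ with $c\in\{0,1\}$ and $a,b\in\mathbb{F}_q$, take the clause $\{(x,f(x)):x\in X\}$. Then $2N=kq$, $M=2q^2$ and $\alpha=4q/k$, and every literal has degree $2q>k$.

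Two literals with different first coordinates lie together in exactly two clauses, one for each value of $c$. Hence, at an edge $i\sim j$, each of the other $k-1$ literals $w$ of $j$ lies in exactly one 4-cycle $(n,w)$. The clauses $n$ obtained in this way are distinct, because two different polynomials of degree at most $2$ agree in at most two points. Thus $|\sqi|=|\sqj|=k-1$ and $\gmax=1$, so
\[
\Delta(i,j)=\frac{2+2(k-1)}{2q}=\frac{k}{q}=\frac{4}{\alpha}.
\]
The density is unbounded as $q$ grows.
\end{proof}

\subsection{Convergence of the upper bound}
\label{app:upper}
The original proof shows along the way that $\bar\kappa(i,j)$ also tends to $2/k-2$ for a uniform edge in the random model. Our proof does not need this, but a union bound in place of the overlap computation of \citet{skenderi} recovers it. Since $|\sqj|\le k-1$,
\[
0\le\bar\kappa(i,j)-\Big(\frac2k-2\Big)\le\frac{k+1}{d_i}+\frac{|\sqi|}{d_i}.
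\]
Condition on $i$, on $j$ and its literals, and on which clauses contain $i$. Each of the $d_i-1$ other clauses containing $i$ contains any given further literal with probability $(k-1)/(2N-1)$. It therefore belongs to $\sqi$ with probability at most $(k-1)^2/(2N-1)$. Equation~\ref{eq:bias} gives $\mathbb{E}[1/d_i]\le1/\lambda$, so the right-hand side above has mean at most
\[
\frac{k+1}{\lambda}+\frac{(k-1)^2}{2N-1}.
\]
This tends to $0$ when $k$ is fixed and $N,\alpha\to\infty$, and Markov's inequality gives $\bar\kappa(i,j)\toinp\frac2k-2$.

\end{document}
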